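# Similarity in Long-Horizon A/B Testing: A Logarithmic Law for Users with Mixing Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an A/B test can gain from the similarity of two policies with known propensities. Users are independent, interact for $T$ steps, and carry a hidden state that mixes within a known time $\tau$. Let $N$ be the number of interactions per arm, and let $\varepsilon$ bound the average per-step triangular discrimination between the policies. For $\varepsilon\ge N^{-1/2}$, we show that the minimax mean squared error equals the worst-case error of difference-in-means times $\min\{1,\varepsilon T,\varepsilon\tau\log(eN)\}$, up to universal constants. A simple pairwise estimator attains this rate without common support.

We also find the exact asymptotic gain when $\tau$ is fixed, the number of users diverges, $T\gg\log N$ and $\varepsilon=N^{-o(1)}$. For i.i.d. contexts and nondegenerate rewards, the best error ratio that can be guaranteed is the triangular discrimination between $\frac\tau2\log N$ steps of the two policies. In this limit, if the policies are fixed and distinct, no estimator and no adaptive assignment of actions improves uniformly on difference-in-means by a constant factor.

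## 1 Introduction

Most A/B tests compare a production system with a small modification of it. Difference-in-means makes no use of this fact. Sakhi, Gilotte and Rohde [1] showed that propensities can turn similarity into lower variance, without changing the protocol or assuming that the observed user state is Markov.

They also identified where their method stops working. Over a long trajectory, even close policies become easy to tell apart, and their estimators collapse to difference-in-means. They left open whether the sequential structure of the problem can restore the gain.

We answer this question for users whose state is hidden but who forget their past at a geometric rate. One might expect that only the last $\tau$ decisions matter, so that the variance could be multiplied by about $\varepsilon\tau$. The horizon can indeed be removed from the answer, but the sample size takes its place. A test with $N$ observations resolves effects of size $N^{-1/2}$, and decisions made $\frac\tau2\log N$ steps ago can still have an effect of that size. The policies must look alike over this whole window for their similarity to help.

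**Contributions.** All results assume known propensities, independent users and a known bound on the mixing time.

- We construct an estimator whose bias decays exponentially in a window length $k$ and whose variance grows at most linearly in $k$. It applies to deterministic policies, and requires similarity only on average.
- We prove finite-sample minimax bounds that match up to universal constants for $\varepsilon\ge N^{-1/2}$, at every horizon and mixing time (Theorem 5).
- In the asymptotic regime stated in the abstract, we determine the exact gain (Theorem 7 and Corollary 8). For fixed distinct policies it vanishes, even under adaptive designs (Corollary 9).

**Related Work.** The surrogate-optimal estimator of [1] is the balance heuristic [2, 3] applied to trajectories. Later work treats contextual bandits. Jeunen [4] proves variance dominance results, Konishi et al. [5] compare the arms through an intermediate policy, and Gupta and Maji [6] optimize the logging policy. Past actions do not affect the user in that model.

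Marginalized weighting addresses long horizons when the state is observed [7, 8]. For hidden states, the closest work is by Hu and Wager [9]. They truncate importance weights to a recent window. With one logging policy and propensity ratios at most $e^\zeta$, they obtain the minimax rate $N^{-2/(2+\tau\zeta)}$. We borrow their windowing, and our lower bound shares their idea of hiding a long memory behind random resets. In our problem both policies are deployed, so the rate $1/N$ is always available and the question is how far below it one can go. Differences-in-Q [10] and truncated policy gradients [11] use a first-order approximation of the effect under a different design. Their bias bounds retain a second-order term that does not vanish with more data.

Square-root and harmonic-mean weights are the geometric and optimal bridges of bridge sampling [12, 13]. Our cancellation argument is in the spirit of the path swapping of Karlin and McGregor [14]. Lemma 1(i) is a variant of the chain inequality for Hellinger distance [15].

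## 2 Setting

Contexts and actions take values in finite sets. The policies $\pi_A(a|x)$ and $\pi_B(a|x)$ are known. An *environment* $\mathcal M$ consists of a finite state space of arbitrary size, an initial law, a context map $x_t=x(s_t)$, and a kernel generating $(r_t,s_{t+1})$ from $(s_t,a_t)$, with $r_t\in[0,1]$. The environment is unknown and only $(x_t,a_t,r_t)$ is observed.

**A/B Testing.** Each policy serves $n$ independent users for $T$ steps, and $N=nT$. The target is the improvement per step,
$$\mathcal I=\frac1T\sum_{t=1}^T(\mathbb E_Ar_t-\mathbb E_Br_t).$$
We write $\hat{\mathcal I}$ for the difference between the mean rewards of the two arms.

**Forgetting.** Let $P_A,P_B$ be the state kernels of the two policies, and let $P=(P_A+P_B)/2$. For $\tau\ge1$ and $\gamma=e^{-1/\tau}$, we require
$$\mathrm{TV}\big(M^d(s,\cdot),M^d(s',\cdot)\big)\le3\gamma^d\quad\text{for all }s,s',d\text{ and }M\in\{P_A,P_B,P\}.\tag{$C_1$}$$
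This is weaker than the one-step contraction used in [9], and it imposes nothing for $d\le\tau$. We denote the state laws at time $t$ by $\mu_t^A,\mu_t^B$, and the stationary laws of $P_A,P_B,P$ by $\mu^A,\mu^B,\bar\mu$.

**Similarity.** The triangular discrimination between two laws is
$$\Delta(p,q)=\frac12\int\frac{(p-q)^2}{p+q}\in[0,1].$$
Set $\delta(x)=\Delta(\pi_A(\cdot|x),\pi_B(\cdot|x))$. For deterministic policies, $\delta$ is the indicator that they disagree. We require
$$\mathbb E_A\delta(x_t)\le\varepsilon\quad\text{and}\quad\mathbb E_B\delta(x_t)\le\varepsilon\quad\text{for all }t\ge1.\tag{$C_2$}$$
By passing to the limit, the same bounds hold in stationarity.

Let $\mathcal E(\tau,\varepsilon)$ be the class of environments satisfying $(C_1)$ and $(C_2)$. Throughout, $\varepsilon>0$ is *attainable*, meaning that $\varepsilon=\sum_x\nu(x)\delta(x)$ for some context law $\nu$. An environment has *i.i.d. contexts* $\nu$ if each $x_t$ is drawn from $\nu$ independently of the past.

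We write $\|\cdot\|$ for the $L^2$ norm and $c,C$ for positive universal constants that may change between lines.

## 3 Motivating Example

For an interval $J$ of steps, let $\pi(J)=\prod_{t\in J}\pi(a_t|x_t)$, and define
$$L_J=\log\frac{\pi_A(J)}{\pi_B(J)},\qquad\varphi_J=\frac{\pi_A(J)-\pi_B(J)}{\pi_A(J)+\pi_B(J)}=\tanh\frac{L_J}2,$$
with $\varphi_J=0$ if both propensities vanish. For balanced arms, the estimator of [1] is $N^{-1}\sum\varphi_{[1,t]}r_t$, summed over all users and steps. The obvious long-horizon repair replaces $[1,t]$ by the window
$$J_t=[\max(1,t-k+1),\,t].$$

This repair fails with two observed states. Take deterministic policies that agree in state $0$ and disagree in state $1$. Users start in state $0$, from which they move to $1$ with a small probability $p$. They stay in state $1$ with probability $1/2$ under $\pi_A$, and never under $\pi_B$. The reward is $1$ in state $0$ and $0$ otherwise. The mixing time is bounded and $(C_2)$ holds with $\varepsilon=2p$.

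The long-run values are $1/(1+2p)$ and $1/(1+p)$. The windowed estimator discards a reward exactly when its window contains only state $0$. Its long-run mean is therefore
$$\big(1-(1-p)^{k-1}\big)\,\mathcal I.$$
It misses most of the effect until $k$ is of order $1/\varepsilon$, however fast users forget. The cause is that the two arms enter the window with different state laws, which changes the total weight each arm receives. Our construction cancels this imbalance.

## 4 Long-Horizon A/B Testing with Bridged Pairs

### 4.1 Construction of the estimator

For $y\in\mathbb R$, define
$$W_J(y)=e^{(-1/2+\mathrm iy)L_J}\ \text{ in arm }A,\qquad W_J(y)=e^{(1/2+\mathrm iy)L_J}\ \text{ in arm }B,$$
with $W_J(y)=0$ if $L_J$ is infinite. In both arms, this weight turns the deployed policy into the same unnormalized policy $q_y=\pi_A^{1/2+\mathrm iy}\pi_B^{1/2-\mathrm iy}$. Let $Q_y$ be the state kernel induced by $q_y$. Entrywise, $|Q_y|\le P$.

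Write $W_t=W_{J_t}$, and use primes for users of arm $B$. Our estimator uses only $y=0$, that is, square roots of importance weights:
$$\hat{\mathcal I}_k=\frac1{n^2T}\sum_{i,j=1}^n\sum_{t=1}^T\big(1-W_{t,i}(0)\,W'_{t,j}(0)\big)\big(r_{t,i}-r'_{t,j}\big).\tag{1}$$
The sum over pairs factorizes, so it can be computed in $O(N)$ operations. It returns zero for identical policies and $\hat{\mathcal I}$ for policies with disjoint supports. Nonzero values of $y$ will be needed for the exact constant.

### 4.2 Properties of the estimator

Let $\Delta_\mu(d)$ be the triangular discrimination between the laws of $d$ steps under $\pi_A$ and under $\pi_B$, both started from the state law $\mu$. We put $\Delta_{\mathcal M}=\Delta_{\mu^A}$. For i.i.d. contexts this depends only on $\nu$ and the policies, and we call it $\Delta_\nu$.

**Lemma 1 (Windows).** *Start from $\mu$ and let $J=[1,d]$.*

*(i) We have $\Delta_\mu(d)=\frac12(\mathbb E_A\varphi_J^2+\mathbb E_B\varphi_J^2)=\frac12(\mathbb E_A\varphi_J-\mathbb E_B\varphi_J)$. With the expectation taken in either arm,*
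$$0\le\Delta_\mu(d)-\Delta_\mu(d-1)\le4\,\mathbb E\delta(x_d).$$

*(ii) In either arm, $\|W_J(y)\|\le1$ and $\|1-W_J(y)\|\le C(1+|y|)\sqrt{\Delta_\mu(d)}$.*

*(iii) If $\nu(\delta)=\varepsilon$, then $1-e^{-\varepsilon d/2}\le\Delta_\nu(d)\le4\varepsilon d$.*

*Proof.* Let $p_A,p_B$ be the two path laws. The factors coming from the environment cancel, so $\varphi_J=(p_A-p_B)/(p_A+p_B)$. This gives the identities in (i).

Choose the arm by a fair sign. Then $\varphi=\varphi_{[1,d-1]}$ is the posterior mean of that sign before action $d$, and these posterior means form a martingale. Put $\bar\pi=(\pi_A+\pi_B)/2$ and $u=(\pi_A-\pi_B)/(\pi_A+\pi_B)$, so that $\delta=\sum_a\bar\pi u^2$. The next action has law $\bar\pi(1+\varphi u)$, and the martingale increment is $u(1-\varphi^2)/(1+\varphi u)$. Its conditional second moment is zero if $|\varphi|=1$. Otherwise it is at most
$$\delta(x_d)\frac{(1-\varphi^2)^2}{1-|\varphi|}\le4\delta(x_d)\min(1+\varphi,1-\varphi).$$
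The factors $1\pm\varphi$ are the densities of the two arms relative to their mixture. Taking expectations proves (i).

For (ii), consider arm $A$; arm $B$ is symmetric. We have $|W_J|^2=p_B/p_A$, whose mean is at most $1$. Moreover,
$$\mathbb E_AW_J(0)=\int\sqrt{p_Ap_B}=\mathbb E_{\rm mix}\sqrt{1-\varphi_J^2}\ge1-\Delta_\mu(d).$$
Hence $\|1-W_J(0)\|^2\le2\Delta_\mu(d)$. Next, $|e^{\mathrm iyL}-1|\le3(1+|y|)|\tanh(L/2)|$, so
$$\|W_J(y)-W_J(0)\|^2\le9(1+|y|)^2\,\mathbb E_B\varphi_J^2\le18(1+|y|)^2\Delta_\mu(d).$$

For i.i.d. contexts, $\int\sqrt{p_Ap_B}=\big(\sum_{x,a}\nu\bar\pi\sqrt{1-u^2}\big)^d\le(1-\varepsilon/2)^d$. This gives the lower bound in (iii), and (i) gives the upper bound. ∎

Now take one user from each arm. Write $S_t=(s_t,s_t')$, $g_t=r_t-r_t'$ and $\mathbf W_J=W_JW_J'$. Let $\mathcal F_t$ be generated by their first $t$ steps and $S_{t+1}$. By Lemma 1, $(C_2)$ and independence,
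$$\|1-\mathbf W_J(y)\|\le C(1+|y|)\sqrt{\min(1,\varepsilon|J|)}.\tag{2}$$

**Lemma 2 (Forgetting).** *Let $\mathcal M\in\mathcal E(\tau,\varepsilon)$.*

*(i) Each of $\mathrm{TV}(\mu_t^A,\mu_t^B)$, $\mathrm{TV}(\mu^A,\mu^B)$ and $\mathrm{TV}(\mu^A,\bar\mu)$ is at most $6\tau\sqrt\varepsilon$.*

*(ii) If $X$ depends only on the steps from $u>s$ onward, then $\|\mathbb E[X|\mathcal F_s]-\mathbb EX\|\le5\gamma^{(u-s-1)/2}\|X\|$.*

*Proof.* We have $\mu_t^A-\mu_t^B=\sum_{u<t}\mu_u^A(P_A-P_B)P_B^{t-u-1}$ and $\mathrm{TV}(\pi_A,\pi_B)\le\sqrt\delta$. The first distance is therefore at most $3\sqrt\varepsilon/(1-\gamma)\le6\tau\sqrt\varepsilon$. For the other two, let $t\to\infty$, with $P$ in place of $P_B$ for the last.

For (ii), let $M$ be the kernel from $S_{s+1}$ to $S_u$, let $\mu$ be the law of $S_u$, and put $f(S_u)=\mathbb E[X|S_u]$. By $(C_1)$, $\|M(S,\cdot)-\mu\|_1\le12\gamma^{u-s-1}$. Cauchy–Schwarz gives
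$$|Mf(S)-\mu f|^2\le12\gamma^{u-s-1}\big(M|f|^2(S)+\mu|f|^2\big).$$
Averaging over $S=S_{s+1}$ concludes. ∎

The next proposition is the reason for working with pairs. Define
$$H_d^y(s,s')=\mathbb E\big[\mathbf W_{[1,d]}(y)\,g_d\mid S_1=(s,s')\big].$$

**Proposition 3 (Cancellation).** *The function $H_d^y$ is antisymmetric and bounded by $1$. Under $(C_1)$ alone, $\|H_d^0\|_\infty\le2e^{-d/(10\tau)}$.*

*Proof.* After weighting, both users follow $q_y$. Thus $H_1^y$ is antisymmetric and bounded by $1$, and
$$H_d^y=(Q_y\otimes Q_y)^{d-1}H_1^y.$$
The operator $Q_y\otimes Q_y$ preserves antisymmetry and does not increase the supremum norm.

Let $H$ be real and antisymmetric with $|H|\le1$, let $H^+$ be its positive part, and put $b=\lceil3\tau\rceil$. Since $0\le Q_0\le P$,
$$(Q_0^b\otimes Q_0^b)H(s,s')\le\big(P^b(s,\cdot)\otimes P^b(s',\cdot)\big)H^+\le\big(P^b(s,\cdot)\otimes P^b(s,\cdot)\big)H^++3\gamma^b.$$
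Under a symmetric law, $\mathbb EH^+=\frac12\mathbb E|H|\le\frac12$. The right side is therefore at most $\frac12+3e^{-3}<0.65$. By antisymmetry, this also bounds the absolute value of the left side. Iterating and using $b\le4\tau$ gives $\|H_d^0\|_\infty\le0.65^{d/b-1}\le2e^{-d/(10\tau)}$. ∎

The same cancellation controls both the bias and the temporal correlations.

**Proposition 4 (Bias and correlations).** *Let $\mathcal M\in\mathcal E(\tau,\varepsilon)$. Suppose that $\|H_d^y\|_\infty\le B\beta^d$ for all $d$, with $B\ge1$ and $\gamma\le\beta<1$. Put $F_t=(1-\mathbf W_{J_t}(y))g_t$. Then $\mathbb EF_t=\mathbb Eg_t$ for $t\le k$, and for all $s\le t$,*
$$|\mathbb EF_t-\mathbb Eg_t|\le\min(1,12\tau\sqrt\varepsilon)\,B\beta^k,\tag{3}$$
$$\|\mathbb E[F_t|\mathcal F_s]-\mathbb EF_t\|\le CB(1+|y|)\sqrt{\min(1,\varepsilon k)}\;\beta^{(t-s)/4}.\tag{4}$$

*Proof.* If $J_t$ begins at step $u$, then $\mathbb E\mathbf W_{J_t}g_t=(\mu_u^A\otimes\mu_u^B)H^y_{|J_t|}$. This would vanish if $\mu_u^B$ were replaced by $\mu_u^A$. The two laws are equal for $u=1$, and Lemma 2(i) gives (3) otherwise.

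For $s=t$, (4) follows from (2). For $d=t-s\ge1$, set $u=s+1+\lfloor d/2\rfloor$. Split $J_t$ into its part $J^-$ before $u$ and its part $J^+$ from $u$ onward. Then
$$F_t=(1-\mathbf W_{J^+})g_t+(1-\mathbf W_{J^-})\mathbf W_{J^+}g_t.$$
Lemma 2(ii) and (2) bound the contribution of the first term. The second term is zero if $J^-$ is empty. Otherwise its conditional mean given $\mathcal F_{u-1}\supseteq\mathcal F_s$ is $(1-\mathbf W_{J^-})H^y_{\lceil d/2\rceil}(S_u)$. Its norm is bounded by (2) and the hypothesis. ∎

### 4.3 Minimax-optimal improvement estimator

Let $\mathcal R^\star$ be the infimum, over all estimators, of the largest mean squared error on $\mathcal E(\tau,\varepsilon)$. Write $\bar\tau=\min(\tau,T)$.

**Theorem 5 (Minimax error).** *For all policies, all $n,T,\tau\ge1$ and all attainable $\varepsilon\ge1/N$,*
$$c\,\frac{\bar\tau}N\min\{1,\varepsilon T,\varepsilon\tau\log(eN\varepsilon)\}\le\mathcal R^\star\le C\,\frac{\bar\tau}N\min\{1,\varepsilon T,\varepsilon\tau\log(eN)\}.$$
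*The upper bound is attained by $\hat{\mathcal I}_k$ with $k=\min(T,\lceil5\tau\log(eN)\rceil)$. The largest error of difference-in-means on the same class lies between $c\bar\tau/N$ and $C\bar\tau/N$.*

The bounds match up to universal constants when $\varepsilon\ge N^{-1/2}$. The estimator does not need to know $\varepsilon$.

*Proof of the upper bounds.* Apply Proposition 4 with $y=0$, $B=2$ and $\beta=e^{-1/(10\tau)}$. It gives
$$|\mathrm{cov}(F_s,F_t)|\le C\min(1,\varepsilon k)\,e^{-|t-s|/(40\tau)}.$$
The estimator (1) is an average over the $n$ cyclic matchings of the two arms, as in [16]. Each matching averages $n$ independent copies of $T^{-1}\sum_tF_t$. By convexity, its variance is at most $C\min(1,\varepsilon k)\bar\tau/N$.

If $k=T$, there is no bias. If $k<T$, then $\bar\tau=\tau$ and $\beta^{2k}\le1/N$. By (3), the squared bias is then at most $C\min(1,\varepsilon\tau^2)/N$, which is within the stated bound.

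For $\hat{\mathcal I}$, apply Lemma 2(ii) to $g_t$ and sum the covariances. ∎

**A hard family.** For the lower bounds, we build users who react to a long stretch of past decisions, at rare moments that the analyst cannot observe. Fix $\nu$ with $\nu(\delta)=\varepsilon$, numbers $p\in(0,1]$ and $\rho\in(0,1)$, and an integer $m\ge1$. Put
$$\kappa=(1-\rho)\rho^{m-1},\qquad\alpha=m\kappa/20\le1/20.$$
For $|\lambda|\le\kappa/20$, the environment $\mathcal M_\lambda$ has i.i.d. contexts $\nu$ and works as follows.

1. Each step is independently a *refresh* with probability $p$. Time $0$ counts as refresh $0$ and has a fair binary reward. At every other step the previous reward is repeated.
2. After each refresh $i\ge0$, the memory is independently *restarted* with probability $1-\rho$.
3. For $i\ge m$, let $I_i$ be the steps after refresh $i-m$, up to and including refresh $i$. The user *recalls* at refresh $i$ if the latest restart was the one after refresh $i-m$. This has probability $\kappa$.
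4. The reward at refresh $i$ is $(1+\xi_i)/2$. The sign $\xi_i$ has mean $(\lambda/\kappa)\varphi_{I_i}$ if the user recalls, and mean zero otherwise.

The state stores the current context and, if $p<1$, the previous reward. It also stores the record of contexts, actions and refreshes since the latest restart. The record is replaced by a dead symbol once it holds $m$ refreshes or $T$ steps, and is dead before the first restart. The state space is thus finite, and this truncation does not affect the first $T$ steps.

A restart empties the record, and a refreshed reward takes each value with probability at least $1/4$. Hence the next-state laws, over all states and actions, share a common component of mass
$$1-\rho\ \text{ if }p=1,\qquad p(1-\rho)/2\ \text{ otherwise}.\tag{5}$$
Whenever this mass is at least $1-\gamma$, every state kernel contracts total variation by $\gamma$ in one step, and $\mathcal M_\lambda\in\mathcal E(\tau,\varepsilon)$.

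Given that step $t$ is a refresh, let $i$ be its number, and let $h_t$ be the conditional mean of $\Delta_\nu(|I_i|)\mathbb 1[i\ge m]$. Set
$$D=\frac1T\sum_{t=1}^Th_t\big(1-(1-p)^{T-t+1}\big).$$

An *adaptive design* observes $2n$ independent users for $T$ steps each. It may choose every action by any randomized rule based on all observations so far.

**Proposition 6 (Hidden recall).** *Under the A/B protocol, every estimator satisfies*
$$\sup_\lambda\mathrm{MSE}_{\mathcal M_\lambda}\ge\frac{D^2}{2(1-2\alpha)^{-5}\,np\sum_th_t+4000\,\kappa^{-2}}.\tag{6}$$
*Under any adaptive design, the same holds with $N$ in place of $np\sum_th_t$.*

*Proof.* By Lemma 1(i), the mean reward drawn at a refresh at step $t$ differs between the policies by $\lambda h_t$. Such a refresh occurs with probability $p$, and its reward lasts $\sum_{u=t}^T(1-p)^{u-t}$ steps on average. Hence $\mathcal I=\lambda D$.

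Reveal the refresh times and the initial reward, which can only help the analyst. Write $z_i=\varphi_{I_i}\xi_i$ for $i\ge m$, and $z_i=0$ otherwise. For one user, the likelihood ratio against $\lambda=0$ up to refresh $i$ is
$$\Lambda_i=\mathbb E_{\rm restarts}\prod_{j\le i}\Big(1+\frac\lambda\kappa\,z_j\,\mathbb 1[\text{recall at }j]\Big).$$
This also holds under an adaptive design, because action probabilities cancel and restarts are independent across users.

Recalls fewer than $m$ refreshes apart are incompatible. Recalls at least $m$ apart involve disjoint restart coins and are independent. Expanding the product therefore gives $\Lambda_i=1$ for $i<m$, and
$$\Lambda_i=\Lambda_{i-1}+\lambda z_i\Lambda_{i-m}\qquad(i\ge m).$$
Given the preceding observations, $\xi_i$ thus has mean $\varphi_{I_i}b_i$, where $b_i=0$ for $i<m$ and otherwise
$$b_i=\lambda\frac{\Lambda_{i-m}}{\Lambda_{i-1}}=\lambda\prod_{j=i-m+1}^{i-1}(1+z_jb_j)^{-1}.$$

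We claim that $|b_i|\le2|\lambda|$ and $|\partial_\lambda b_i|\le(1-2\alpha)^{-2}\le2$. Assume both for earlier indices. Since $m|\lambda|\le\alpha$, the product is at most $(1-2|\lambda|)^{-m}\le(1-2\alpha)^{-1}$, which proves the first bound. Differentiating proves the second:
$$|\partial_\lambda b_i|\le\frac1{1-2\alpha}\Big(1+\frac{2\alpha}{1-2\alpha}\Big)=(1-2\alpha)^{-2}.$$

The conditional Fisher information in $\xi_i$ is therefore
$$\frac{\varphi_{I_i}^2(\partial_\lambda b_i)^2}{1-\varphi_{I_i}^2b_i^2}\le(1-2\alpha)^{-5}\varphi_{I_i}^2.$$
Summed over users and refreshes, $\mathbb E\varphi_{I_i}^2$ totals $2np\sum_th_t$ under the A/B protocol, by Lemma 1(i). It totals at most $2N$ under any design.

We finish with the van Trees inequality [17], using a squared-cosine prior. In a smooth finite model with Fisher information at most $F$ on $[-\lambda_0,\lambda_0]$, it states that every estimator of $\lambda$ has worst-case squared error at least $(F+\pi^2/\lambda_0^2)^{-1}$. Taking $\lambda_0=\kappa/20$ gives (6). ∎

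*Proof of the lower bounds in Theorem 5.* Choose
$$\rho=\tfrac13,\qquad p=\min(1,32/\bar\tau),\qquad m=\max\Big(1,\Big\lfloor\min\Big\{\frac{pT}{32},\ \log_9(N\varepsilon),\ \frac p\varepsilon\Big\}\Big\rfloor\Big).$$
The mass (5) is at least $1-\gamma$. Put $\Gamma=\min(1,\varepsilon m/p)$. Since $\bar\tau/32\le1/p\le\bar\tau$,
$$\Gamma\ge c\min\{1,\varepsilon T,\varepsilon\tau\log(eN\varepsilon)\}.$$

We first show that $h_t\le4\Gamma$ and $D\ge c\Gamma$. If $T<32$, then $p=m=1$ and $h_t=D=\Gamma=\varepsilon$. Otherwise $m\le pT/32$. Let $X$ be a sum of $m$ independent geometric variables of mean $1/p$. Counting refreshes backward from $t$ gives
$$\mathbb E\big[\Delta_\nu(X)\mathbb 1[X\le t]\big]\le h_t\le\mathbb E\Delta_\nu(X)\le4\Gamma.$$
We have $\mathbb EX^2\le2(m/p)^2$. By the Paley–Zygmund and Markov inequalities, $m/(2p)\le X\le16m/p$ with probability at least $\frac18-\frac1{16}$. Lemma 1(iii) then gives $h_t\ge c\Gamma$ for $t\ge T/2$. Summing over $T/2\le t\le3T/4$ and using $pT\ge32$ yields $D\ge c\Gamma$.

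Next, $\kappa^{-2}=9^m/4\le CNp\Gamma$. For $m\ge2$, this follows from $9^m\le N\varepsilon$ and $p\Gamma=\varepsilon m$. For $m=1$, it follows from $N\min(p,\varepsilon)\ge1$.

The right side of (6) is thus at least $c\Gamma/(Np)$, as required. Finally, at $\lambda=0$ we have $\mathrm{cov}(r_s,r_t)=(1-p)^{|t-s|}/4$. Since $1/p\le T$, this gives $\mathrm{var}(\hat{\mathcal I})\ge c/(Np)$. ∎

### 4.4 The exact gain

The best constant requires the weights $\varphi_J$, which Section 3 showed cannot be used directly. We recover them from the Fourier identity $\int e^{\mathrm iyL}\operatorname{sech}(\pi y)\,dy=\operatorname{sech}(L/2)$. It gives
$$\int\big(1-W_J(y)\big)\operatorname{sech}(\pi y)\,dy=\begin{cases}\varphi_J&\text{in arm }A,\\-\varphi_J&\text{in arm }B.\end{cases}\tag{7}$$
We can now apply the pairwise cancellation at each frequency $y$.

Let $\omega$ be the probability law on $[-Y,Y]$ with density proportional to $\operatorname{sech}(\pi y)$. Set aside $\lceil\sqrt n\rceil$ users per arm, leaving $n_1$. Let $\hat Z(y)$ be the mean of $W_T(y)$ over the users set aside in arm $A$. For a threshold $z_0>0$, define the truncated inverse $\hat c=\overline{\hat Z}/\max(|\hat Z|^2,z_0^2)$, and set
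$$\hat{\mathcal I}^\star=\int\frac1{n_1^2T}\sum_{i,j=1}^{n_1}\sum_{t=1}^T\big(1-\hat c(y)W_{t,i}(y)W'_{t,j}(y)\big)\big(r_{t,i}-r'_{t,j}\big)\,\omega(dy).\tag{8}$$
This is real because $\omega$ is symmetric.

We consider sequences of problems, in which the policies may vary, such that
$$\tau\text{ is fixed},\qquad n\to\infty,\qquad T/\log N\to\infty,\qquad\log(1/\varepsilon)=o(\log N).\tag{$C_3$}$$
Put $k^\star=\lceil\frac\tau2\log N\rceil$.

**Theorem 7 (Sharp bounds).** *Assume $(C_3)$.*

*(a) Suppose that $\varepsilon\log N\le K$ for a constant $K$, and fix $\eta>0$. There are constants $\eta_0,Y,z_0$, depending only on $\tau,K,\eta$, with the following property. For all large $N$ and every $\mathcal M\in\mathcal E(\tau,\varepsilon)$, the estimator (8) with $k=\lceil(1+\eta_0)k^\star\rceil$ satisfies*
$$\mathrm{MSE}(\hat{\mathcal I}^\star)\le\Delta_{\mathcal M}(k^\star)\,\mathrm{var}(\hat{\mathcal I})+\eta\,\frac{\varepsilon\log N}N.$$

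*(b) Let $\nu(\delta)=\varepsilon$. There is a family in $\mathcal E(\tau,\varepsilon)$, with i.i.d. contexts $\nu$, on which $\mathrm{var}(\hat{\mathcal I})=(1+o(1))/(2N)$ uniformly. On this family, every estimator has worst-case error at least $(1-o(1))\Delta_\nu(k^\star)/(2N)$.*

*(c) On the same family, under any adaptive design, every estimator has worst-case error at least $(1-o(1))\Delta_\nu(k^\star)^2/(2N)$.*

*Proof.* Part (a) is proved in Appendix A. For (b) and (c), use $\mathcal M_\lambda$ with
$$p=1,\qquad\rho=\gamma,\qquad m=\Big\lfloor\frac\tau2\log\frac{N\varepsilon}{\log N}\Big\rfloor=(1-o(1))k^\star.$$
The mass (5) equals $1-\gamma$. We have $\alpha\to0$, $h_t=\Delta_\nu(m)\mathbb 1[t\ge m]$ and $D=(1-o(1))\Delta_\nu(m)$. Since $\Delta_\nu(m)\ge\Delta_\nu(1)=\varepsilon$,
$$\kappa^{-2}=O(N\varepsilon/\log N)=o(N\Delta_\nu(m)).$$
Proposition 6 now gives both lower bounds with $\Delta_\nu(m)$ in place of $\Delta_\nu(k^\star)$.

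The ratio of these two quantities tends to one. Along subsequences where $\varepsilon k^\star$ is bounded, Lemma 1 shows that they differ by $o(\varepsilon k^\star)$ and that both have order $\varepsilon k^\star$. Along subsequences where $\varepsilon k^\star\to\infty$, both tend to one.

It remains to compute $\mathrm{var}(\hat{\mathcal I})$. For $s<t$, both $|\mathbb E\xi_t|$ and $|\mathbb E\xi_s\xi_t|$ are at most $|\lambda|\le\kappa\to0$. By $(C_1)$, the covariances are also $O(\gamma^{t-s})$. Their sum over nonzero lags thus tends to zero uniformly, while $\mathrm{var}(r_t)\to1/4$. ∎

**Corollary 8 (Best guaranteed ratio).** *Assume $(C_3)$ and $\nu(\delta)=\varepsilon$, and fix $v_0\in(0,1/2)$. Let $\mathcal M$ range over the environments in $\mathcal E(\tau,\varepsilon)$ with i.i.d. contexts $\nu$ and $N\,\mathrm{var}(\hat{\mathcal I})\ge v_0$. Then*
$$\inf_{\tilde{\mathcal I}}\ \sup_{\mathcal M}\ \frac{\mathrm{MSE}(\tilde{\mathcal I})}{\mathrm{var}(\hat{\mathcal I})}=(1+o(1))\;\Delta_\nu\Big(\Big\lceil\frac\tau2\log N\Big\rceil\Big).$$

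*Proof.* The lower bound is Theorem 7(b). Along subsequences where $\varepsilon\log N$ is bounded, $\Delta_\nu(k^\star)$ has order $\varepsilon\log N$, so (a) with arbitrarily small $\eta$ gives the upper bound. Along subsequences where $\varepsilon\log N\to\infty$, we have $\Delta_\nu(k^\star)\to1$ and difference-in-means suffices. ∎

**Two closed forms.** Suppose that $\varepsilon\tau\log N\to\theta\in(0,\infty)$. For deterministic policies, $\Delta_\nu(k)=1-(1-\varepsilon)^k$, so the best ratio tends to $1-e^{-\theta/2}$.

Suppose instead that the policies have common support and their log propensity ratios tend uniformly to zero. Each step then adds mean $\pm2\varepsilon(1+o(1))$ and variance $4\varepsilon(1+o(1))$ to $L_J$. By the Lindeberg central limit theorem, the best ratio tends to $\mathbb E\tanh^2\big((\theta+\sqrt{2\theta}\,G)/2\big)$, with $G$ standard normal.

### 4.5 When the improvement vanishes

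**Corollary 9 (Fixed policies).** *Fix two policies, an attainable $\varepsilon>0$ and $\tau\ge1$. Let $n\to\infty$ and $T/\log N\to\infty$. For every sequence of adaptive designs and estimators, there are environments in $\mathcal E(\tau,\varepsilon)$ where the error is at least $(1-o(1))/(2N)$. In the same environments, the classical A/B test with difference-in-means has error $(1+o(1))/(2N)$.*

*Proof.* Lemma 1(iii) gives $\Delta_\nu(k^\star)\to1$. Apply Theorem 7(b) and (c). ∎

This concerns uniform guarantees. The hard environments have state spaces that grow with $N$, so the corollary does not exclude lasting gains when the state is observed or its size is bounded.

## 5 Conclusion

For independent users with mixing hidden states, long horizons do not destroy the value of policy similarity. In the regimes covered here, that value is governed by $\varepsilon\tau\log N$. When this quantity is small, a change to the analysis alone multiplies the worst-case error by a factor of that order. When it is large, the classical protocol is already asymptotically unimprovable.

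Our results are theoretical, and we have not evaluated the estimators empirically. Estimated propensities, unknown mixing times and permanent hidden user types, which violate $(C_1)$, remain outside the analysis.

## Appendix A: Proof of Theorem 7(a)

Fix $\eta_0\in(0,1)$ and $Y\ge1$, to be chosen at the end. Put
$$v=\sqrt{\varepsilon k},\qquad\ell=\lceil2\tau\log(1/\varepsilon)\rceil.$$
The hypotheses give $\varepsilon\to0$, $v=O(1)$, $\ell=o(k)$ and $\gamma^\ell\le\varepsilon^2$. In particular, $\sqrt{\varepsilon\ell}=o(v)$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal M$, $|y|\le Y$ and the stated range of times. They may depend on $\tau,K,\eta_0,Y$.

### A.1 Cancellation at the full mixing rate

We show that for each fixed $\beta\in(\gamma,1)$, there is a constant $B$ such that, for all large $N$,
$$\|H_d^y\|_\infty\le B\beta^d\quad\text{for all }d.\tag{9}$$

Write $Q=Q_y$ and $\chi(s)=\|(Q-P)(s,\cdot)\|_1\le2$. Lemma 1(ii) for one step, in both arms, gives $\chi=O(\sqrt\delta)$. By $(C_2)$ and Lemma 2(i), $\bar\mu(\chi)=o(1)$. For any $b\ge1$,
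$$Q^b=P^b+\sum_{t=0}^{b-1}Q^t(Q-P)P^{b-1-t}.$$
Since $|Q|\le P$, row $s$ of $Q^t(Q-P)$ has $\ell_1$ norm at most $P^t\chi(s)\le\bar\mu(\chi)+6\gamma^t$. Every complex measure $\sigma$ satisfies $\|\sigma P^j-\sigma(1)\bar\mu\|_1\le6\gamma^j\|\sigma\|_1$. Each row of $Q^b$ is therefore within $\ell_1$ distance
$$\zeta=6\gamma^b+36b\gamma^{b-1}+\frac{6\bar\mu(\chi)}{1-\gamma}$$
of a scalar multiple of $\bar\mu$.

The measure $\bar\mu\otimes\bar\mu$ annihilates antisymmetric functions. On such functions, $Q^b\otimes Q^b$ thus has norm at most $\zeta(2+\zeta)$. For a large fixed $b$ and all large $N$, this is at most $\beta^b$. Iterating proves (9) with $B=\beta^{-b}$.

From now on, choose $\beta>\gamma$ with $\beta^{1+\eta_0}<\gamma$. Then $\beta^{2k}\le N^{-1-a}$ for some fixed $a>0$, so
$$\beta^{2k}=o(v^2/N).\tag{10}$$

### A.2 Trimming a window

Consider either arm, started from the initial law or from its stationary law. Let $5\ell\le|J|\le k$, and obtain $J^\circ$ by deleting at most $2\ell$ steps from each end of $J$. We claim that
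$$\|W_J(y)-W_{J^\circ}(y)\|=o(v).\tag{11}$$

Deleting the head costs $O(\sqrt{\varepsilon\ell})$ by Lemma 1, because the rest of the weight has conditional second moment at most one.

For the tail, consider arm $A$. The squared cost is $\mathbb E|W_{J^\circ}|^2|1-W_{\rm tail}|^2$. Given the state $s$ at the start of the tail, the second factor has mean $O(\Delta_s(2\ell))$, where $\Delta_s$ refers to the point mass at $s$. The first factor changes the policy on $J^\circ$ to $\pi_B$, possibly with a loss of mass. After at least $\ell$ steps of $\pi_B$, the state law is within $3\gamma^\ell$ of $\mu^B$. Applying Lemma 1(i) in arm $B$, the squared cost is
$$O\Big(\sum_s\mu^B(s)\Delta_s(2\ell)+\gamma^\ell\Big)=O(\varepsilon\ell).$$
The other arm is symmetric. This proves (11).

### A.3 The normalizer

Let $Z(y)$ be the mean of $W_{[1,k]}(y)$ in stationary arm $A$. Lemma 1 gives $|1-Z|=O(v)$. We also need $Z$ to stay away from zero.

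Split $[1,k]$ into $M$ nearly equal blocks. By Lemma 1, we can fix $M$, depending only on $\tau,K,Y$, so that each block weight has mean within $1/2$ of $1$ for large $N$.

Let $J$ be a union of initial blocks and let $J'$ be the next block. Deleting the last $\ell$ steps of $J$ changes both $\mathbb EW_JW_{J'}$ and $\mathbb EW_J$ by $o(1)$, by (11). Across the resulting gap, $(C_1)$ factorizes the expectation up to $O(\gamma^\ell)$, because the conditional mean of $W_{J'}$ is bounded by one. Thus
$$\mathbb EW_JW_{J'}=\mathbb EW_J\,\mathbb EW_{J'}+o(1).$$
By induction, $|Z|\ge2^{-M}-o(1)$. We take $z_0=2^{-M-1}$.

The estimate $\hat Z$ has variance $O(v^2/\sqrt n)$ and bias $O(\gamma^{T-k})=o(v)$. The truncated inverse is Lipschitz and equals $1/Z$ at $Z$. Hence $\|\hat c-1/Z\|=o(v)$.

In (8), $\hat c$ multiplies an independent average of the terms $\mathbf W_{J_t}g_t=g_t-F_t$. By Proposition 4, Lemma 2(ii), (9), (10) and the matching argument of Theorem 5, that average has norm $O(N^{-1/2})$. Replacing $\hat c$ by $1/Z$ therefore changes the estimator by $o(v/\sqrt N)$ in norm. We make this replacement from now on.

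### A.4 Reduction to single users

The estimator is now the average over pairs of $T^{-1}\sum_tG_t$, where
$$G_t=\int\Big(1-\frac{\mathbf W_{J_t}(y)}{Z(y)}\Big)g_t\,\omega(dy).$$
By (3) and (10), its squared bias is $o(v^2/N)$. The integrand equals $F_t/Z+(1-1/Z)g_t$. By (4) and Lemma 2(ii),
$$\|\mathbb E[G_t|\mathcal F_s]-\mathbb EG_t\|=O\big(v\beta^{(t-s)/4}\big)\qquad(s\le t).\tag{12}$$

Let $f_t^A$ be the conditional mean of $G_t$ given the user of arm $A$, and define $f_t^B$ likewise. The orthogonal decomposition of a two-sample U-statistic gives the variance
$$\frac{\mathrm{var}\big(\sum_tf_t^A\big)+\mathrm{var}\big(\sum_tf_t^B\big)}{n_1T^2}+O\Big(\frac{v^2}{n_1^2T}\Big).\tag{13}$$
The remainder is bounded using (12), and it is $o(v^2/N)$ because $n\to\infty$.

In either arm, $f_s$ is $\mathcal F_s$-measurable and $\mathrm{cov}(f_s,f_t)=\mathrm{cov}(f_s,G_t)$. Hence (12) also gives
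$$|\mathrm{cov}(f_s,f_t)|=O\big(v^2\beta^{|t-s|/4}\big).\tag{14}$$

Let $\bar r$ be the stationary mean reward of arm $A$, and write $\tilde r_t=r_t-\bar r$. For $t\ge2k$, three estimates hold in both arms.

- The conditional mean of $\tilde r_t$ given the first $t-\ell$ steps is $O(\sqrt\varepsilon)$, by $(C_1)$ and Lemma 2(i).
- We have $\mathbb EW_t=Z+O(\sqrt\varepsilon)$. Both sides integrate the bounded function $Q_y^k1$, against state laws at distance $O(\sqrt\varepsilon)$.
- We have $\mathbb EW_t\tilde r_t=o(v)$. To see this, delete the last $\ell$ steps using (11) and apply the first estimate.

At frequency $y$, the projection on arm $A$ equals
$$\tilde r_t-\mathbb E\tilde r_t'-\frac{W_t}Z\big(\tilde r_t\,\mathbb EW_t'-\mathbb EW_t'\tilde r_t'\big),$$
and arm $B$ is symmetric. Setting $\psi_t=\int(1-W_t(y))\,\omega(dy)$, we obtain
$$\|f_t^A-\psi_t\tilde r_t\|+\|f_t^B+\psi_t'\tilde r_t'\|=o(v).\tag{15}$$

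### A.5 Factorization of the variance

Let $a_A,a_B$ be the stationary second moments of $\psi_t$ in the two arms. Both are $O(v^2)$. Let $c_d=O(\gamma^d)$ be the stationary reward autocovariance of arm $A$, and put $\sigma^2=c_0+2\sum_{d\ge1}c_d$.

Fix a lag $d\ge0$, and take $t\ge2k$ in either arm. Define $\psi^\circ$ like $\psi_t$, but on the interval $[t+d-k+1,\,t-\ell]$. By (11), both $\psi_t$ and $\psi_{t+d}$ are within $o(v)$ of $\psi^\circ$. By $(C_1)$, $\mathbb E(\psi^\circ)^2=a_\bullet+o(v^2)$, where $\bullet$ denotes the arm.

Given the first $t-\ell$ steps, the law of $(r_t,r_{t+d})$ is within $O(\gamma^\ell)$ of its stationary law. By Lemmas 1(i) and 2(i), that law is within $o(1)$ of the corresponding stationary law in arm $A$. Since $\psi^\circ$ is determined by the first $t-\ell$ steps, (15) gives
$$\mathrm{cov}(f_t^\bullet,f_{t+d}^\bullet)=a_\bullet c_d+o(v^2).$$

The uniform bound (14) allows us to sum over lags. Times $t<2k$ contribute $O(kv^2)=o(Tv^2)$. Therefore
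$$\mathrm{var}\Big(\sum_tf_t^\bullet\Big)=Ta_\bullet\sigma^2+o(Tv^2).$$
The same argument without weights gives $\mathrm{var}(\hat{\mathcal I})=(2\sigma^2+o(1))/N$. Substituting in (13) yields
$$\mathrm{MSE}(\hat{\mathcal I}^\star)=\frac{a_A+a_B}2\,\mathrm{var}(\hat{\mathcal I})+o(v^2/N).\tag{16}$$

### A.6 Identification of the constant

Write $\varphi=\varphi_{[1,k]}$. In either stationary arm, Lemma 1 gives $\|\varphi\|\le Cv$. Together with (7), it also gives $\|\psi_k\mp\varphi\|\le CYe^{-\pi Y}v$, with the minus sign in arm $A$. Both constants are universal. Hence
$$a_A+a_B\le\mathbb E_{\mu^A,\pi_A}\varphi^2+\mathbb E_{\mu^B,\pi_B}\varphi^2+CYe^{-\pi Y}v^2.$$

We may replace the starting law $\mu^B$ by $\mu^A$ in the second term, at cost $o(v^2)$. Indeed,
$$|\varphi-\varphi_{[\ell+1,k]}|\le\min\big(2,|L_{[1,\ell]}|/2\big)\le3|\varphi_{[1,\ell]}|.$$
Under $\pi_B$ and from either starting law, Lemma 1(i) shows that the right side has norm $O(\sqrt{\varepsilon\ell})$ and that $\|\varphi\|=O(v)$. After $\ell$ steps of $\pi_B$, the two state laws are within $3\gamma^\ell=o(v^2)$ of each other. So are the two means of $\varphi_{[\ell+1,k]}^2$.

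Using Lemma 1(i) once more, we conclude that
$$\frac{a_A+a_B}2\le\Delta_{\mathcal M}(k^\star)+4\varepsilon(k-k^\star)+CYe^{-\pi Y}v^2+o(v^2).$$
Finally, $N\,\mathrm{var}(\hat{\mathcal I})\le C\tau$, $k-k^\star\le\eta_0k^\star+1$ and $v^2\le C\varepsilon\tau\log N$. Choose $\eta_0$ small and $Y$ large, in terms of $\tau$ and $\eta$. Then (16) gives the claimed bound. ∎
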